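# Narrower Entailment Cones Can Represent More Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperbolic entailment cones embed a hierarchy as a family of nested cones in the Poincaré ball. Four axioms leave their aperture partly free, and the standard closed form takes it as wide as possible in order to maximize capacity. We show that, for exact representation of finite partial orders in unrestricted dimension, this choice minimizes capacity. Every positive aperture satisfying the axioms represents all orders that the closed form does, using at most one extra dimension. Conversely, for every $k$, an arbitrarily slight narrowing represents in dimension three a finite order that no product of fewer than $k$ closed-form models represents, whatever their dimensions. We also determine the largest possible gain in a fixed dimension $n\ge3$. The closed form represents $N^{(n+o(1))N}$ orders on $N$ labelled nodes, a Baire-generic aperture represents $N^{(n+1+o(1))N}$, and no aperture has a larger exponent.

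## 1. Introduction

Taxonomies and other directed acyclic graphs are often modeled by placing their nodes in a space that carries its own partial order. Order embeddings use the coordinatewise order of $\mathbb R^n$ (Vendrov et al., 2016). Building on Poincaré embeddings (Nickel & Kiela, 2017), Ganea et al. (2018) use nested cones in hyperbolic space. These *entailment cones* now also appear in vision-language models, either in one hyperbolic space (Desai et al., 2023) or in a product of many (Yoshikawa & Matsubara, 2025).

Ganea et al. ask that the cones be axially symmetric, rotation invariant, continuous and transitive. They prove that such cones are described by a non-increasing function $h$ of the norm of the apex. Given its initial value, a constant $h$ yields the widest cones. They choose it for the sake of capacity and call the resulting cones optimal.

However, a representation has to exclude non-descendants as well as include descendants, so width need not measure capacity. In this work, we ask how much is gained by using the other apertures that the axioms allow.

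The closed form itself is well understood. Suzuki et al. (2019) identify its order with inclusion of spherical caps, and Yu et al. (2024) describe it through the shadows cast by a ball-shaped light source. The finite orders it represents are therefore *sphere orders*. Felsner et al. (1999) proved by Ramsey theory that large three-dimensional grids are not sphere orders. Meyer (2026) gave the first explicit such example, the Boolean lattice on six atoms. Both obstructions disappear in a product of two closed-form models, and neither result compares different apertures. Counting arguments give lower bounds on embedding dimension (Alon & Scheinerman, 1988; Gokhale et al., 2026), but these say nothing once the dimension is free.

Our contributions are as follows. Throughout, apertures are positive and satisfy the four axioms.

- The closed form is a least expressive choice. Any finite order that it represents in dimension $n$ is represented by every other aperture in dimension $n+1$, and in dimension $n$ if the order has a root (Theorem 3).
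- No increase in dimension makes up the difference. If $h$ takes $k$ distinct constant values on $k$ intervals, its cones represent in dimension three finite orders that need exactly $k$ closed-form factors of unrestricted dimension (Theorem 6). On large random samples of the corresponding shells, fewer factors misclassify a positive fraction of all pairs (Theorem 8).
- In a fixed dimension $n\ge3$, the best aperture is worth exactly one extra dimension in the exponent of the number of representable orders. A Baire-generic aperture attains this bound (Theorem 7).

The theorems of Ganea et al. are unaffected, since their cones are indeed the widest. Our results concern the step from width to capacity.

## 2. Mathematical preliminaries

**Notations.** We write $\mathbb D^n$, $n\ge2$, for the Poincaré ball, $\|\cdot\|$ for the Euclidean norm, and $\theta(x,y)$ for the angle between the vectors $x$ and $y$. An *order* is a partial order, with ancestors preceding descendants. A *root* is an element preceding all others.

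### 2.1. Entailment cones

**Profiles.** Fix $\epsilon\in(0,1)$. A *profile* is a continuous non-increasing function $h:[\epsilon,1)\to(0,\infty)$ with $h(\epsilon)\le\epsilon/(1-\epsilon^2)$. It defines the half-aperture
$$\psi_h(x)=\arcsin\Big(h(\|x\|)\,\frac{1-\|x\|^2}{\|x\|}\Big),\qquad \epsilon\le\|x\|<1 .$$
Note that $\psi_h(x)<\pi/2$ when $\|x\|>\epsilon$. Let $\Xi(x,y)$ be the angle at $x$ between the outward radius and the geodesic to $y$. By Theorem 5 of Ganea et al. (2018),
$$\cos\Xi(x,y)=\frac{\langle x,y\rangle(1+\|x\|^2)-\|x\|^2(1+\|y\|^2)}{\|x\|\,\|x-y\|\sqrt{1+\|x\|^2\|y\|^2-2\langle x,y\rangle}}.\tag{1}$$
We write $x\preceq_h y$ if $x=y$ or $\Xi(x,y)\le\psi_h(x)$. For $x\ne y$ this implies $\|x\|<\|y\|$.

**The closed form.** A constant $h=K$ gives the closed-form cones. We denote their order by $\preceq_K$ and allow all points with $K(1-\|x\|^2)\le\|x\|$. Put
$$\rho(x)=\frac{2\|x\|}{1+\|x\|^2},\qquad \kappa(K)=\frac{2K}{\sqrt{1+4K^2}},\qquad \alpha_K(x)=\arcsin\frac{\kappa(K)}{\rho(x)}.$$
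The next description is due to Suzuki et al. (2019).

**Lemma 1.** *(Caps) We have $x\preceq_K y$ if and only if*
$$\theta(x,y)\le\alpha_K(x)-\alpha_K(y),\tag{2}$$
*with equality exactly on the border of the cone. Equivalently, the spherical cap with center $x/\|x\|$ and radius $\alpha_K(x)$ contains the corresponding cap of $y$.*

*Proof.* See Appendix A. ∎

**Profiles and the four axioms.** By Lemma 2 and Theorem 3 of Ganea et al. (2018), every positive aperture on $\{\|x\|\ge\epsilon\}$ that satisfies their axioms comes from a profile. Conversely, every profile satisfies them, and only transitivity needs checking. Suppose $x\preceq_h y\preceq_h z$ and put $K=h(\|x\|)$. Since $h(\|y\|)\le K$, we have $x\preceq_K y\preceq_K z$. Hence $x\preceq_K z$, which means $x\preceq_h z$.

**Representations.** A profile *represents* a finite order $P$ in $\mathbb D^n$ if $P$ is isomorphic to a set of points ordered by $\preceq_h$. The representation is *strict* if all norms exceed $\epsilon$ and no node lies on the border of another node's cone. Strict representations survive small changes of the nodes and of the profile.

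**Lemma 2.** *Every representation of a finite order can be made strict by an arbitrarily small change of the nodes.*

*Proof.* See Appendix A. ∎

**Generic profiles.** Profiles form a complete metric space under the distance $\min\{1,\sup_r|\log (h(r)/h'(r))|\}$. A property is *generic* if it holds on a countable intersection of dense open sets. By Baire's theorem, profiles with a generic property are dense.

### 2.2. Sphere orders

**Minkowski space.** The space $\mathbb R^{1,d}$ consists of pairs $(\tau,b)\in\mathbb R\times\mathbb R^d$, ordered by
$$(\tau,b)\le(\tau',b')\iff\|b'-b\|\le\tau'-\tau .$$
For two points, put $Q=(\tau'-\tau)^2-\|b'-b\|^2$. They are *timelike*, *null* or *spacelike* separated according as $Q>0$, $Q=0$ or $Q<0$. A direction is *future* if $\tau$ increases along it.

A *sphere order* is a finite order that embeds in some $\mathbb R^{1,d}$. Reading $b$ as a center and $\text{const}-\tau$ as a radius, these are the inclusion orders of finite families of Euclidean balls, with larger balls first.

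**Factor number.** For a finite order $P$, let $\operatorname{fac}(P)$ be the least $m\ge1$ for which there are dimensions $n_i$, constants $K_i$ and maps $f_i:P\to\mathbb D^{n_i}$ such that
$$x\le_P y\iff f_i(x)\preceq_{K_i}f_i(y)\ \text{ for all } i=1,\dots,m.$$
The maps need not be injective, and the dimensions may depend on $P$. We call the relation on the right a *product of $m$ closed-form models*.

## 3. Capacity of Entailment Cones in the Poincaré Ball

In this section, we compare the closed form with the other profiles, first in unrestricted dimension and then in fixed dimension.

**What every profile represents.** At small scales, any family of cones looks like the light cones of Minkowski space. This suffices to imitate the closed form.

**Theorem 3.** *(The closed form is least expressive) Let $h$ be any profile, and let $P$ be a finite order represented by closed-form cones in $\mathbb D^n$. Then $h$ represents $P$ in $\mathbb D^{n+1}$. If $P$ has a root, then $h$ represents $P$ in $\mathbb D^n$.*

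**Corollary 3.1.** *In unrestricted dimension, closed-form cones represent exactly the sphere orders, and every profile represents all sphere orders.*

*Proof.* See Appendix B for both statements. ∎

**What narrowing adds.** We now use the factor number to measure how far a profile can go beyond sphere orders. We begin with an upper bound.

**Lemma 4.** *If $h$ represents $P$ in some dimension and takes at most $k$ values at the nodes, then $\operatorname{fac}(P)\le k$.*

*Proof.* Let the values be $K_1>\dots>K_k$, taken on the sets of nodes $P_1,\dots,P_k$. Norms increase from each set to the next. For factor $j$, order $P_j\cup\dots\cup P_k$ by $\preceq_{K_j}$, add a new root, and send $P_1\cup\dots\cup P_{j-1}$ to that root. The target is a sphere order, since a large ball can serve as the root. By Corollary 3.1 it is a closed-form model.

Every factor preserves all relations of $P$. For $x\in P_j$, factor $j$ decides $x\le_P y$ correctly for every $y$. ∎

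The matching lower bound rests on a rigidity property. If a sphere order correctly relates a region of ancestors to a region of descendants, then it has no freedom left in relating those descendants to one another.

**Theorem 5.** *(Ancestors determine comparability) Let $U,A\subset\mathbb R^{1,2}$ be disjoint open sets, and let $x_0\in U$ and $y_0\in A$ be null separated, with $x_0\le y_0$. Let $\sqsubseteq$ be an order on $U\cup A$ whose finite suborders are all sphere orders. Assume that*

1. *for $x,x'\in U$, the relation $x\le x'$ implies $x\sqsubseteq x'$;*
2. *for $x\in U$ and $y\in A$, we have $x\sqsubseteq y$ if and only if $x\le y$.*

*Then $y_0$ has a neighborhood in which all timelike pairs are $\sqsubseteq$-comparable and all spacelike pairs are $\sqsubseteq$-incomparable.*

*Proof.* See Appendices C and D. ∎

This is in the spirit of the theorems of Alexandrov (1967) and Zeeman (1964), which recover the geometry of Minkowski space from its order. Here, however, each finite subset has its own representation in its own dimension, and non-relations are prescribed only near one null direction. The second feature lets us apply the theorem to a single factor of a product.

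A *plateau* of $h$ is a nonempty open interval on which $h$ is constant. Ancestors on plateaus of different heights force different comparabilities among their descendants, so each plateau requires its own factor.

**Theorem 6.** *(One factor per plateau) Let the profile $h$ have plateaus $I_1,\dots,I_k$ with distinct values, and let*
$$\Sigma=\{x\in\mathbb D^3:\ \|x\|\in I_1\cup\dots\cup I_k\}.$$
*There is $\delta>0$ such that every finite set $P\subset\Sigma$ that is $\delta$-dense in $\Sigma$ for the Euclidean distance satisfies*
$$\operatorname{fac}(P,\preceq_h)=k.$$

*Proof.* See Appendix E. ∎

Thus two plateaus already give a finite hierarchy in $\mathbb D^3$ that the closed form cannot represent in any dimension. The plateaus may be arbitrarily short and their values arbitrarily close.

**Corollary 6.1.** *Let $0<K\le\epsilon/(1-\epsilon^2)$ and $0<\eta<1$. There is a smooth profile with $(1-\eta)K\le h\le K$ that represents in $\mathbb D^3$ finite orders of arbitrarily large factor number. A generic profile also represents such orders in $\mathbb D^3$.*

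*Proof.* See Appendix E. ∎

**Capacity in a fixed dimension.** We next count the orders on $\{1,\dots,N\}$ that can be represented in $\mathbb D^n$. A profile supplies one more number per node, but this number has to decrease with the norm. For $n\ge3$, that constraint costs nothing in the leading exponent, and one profile works for all $N$.

**Theorem 7.** *(The optimal exponent) Fix $n\ge3$, let $N\to\infty$, and count orders on $N$ labelled nodes represented in $\mathbb D^n$.*

1. *Each constant profile represents $N^{(n+o(1))N}$ orders, and so do all constant profiles together.*
2. *All profiles together represent at most $N^{(n+1+o(1))N}$ orders.*
3. *A generic profile represents $N^{(n+1+o(1))N}$ orders.*

*Proof.* See Appendix F. ∎

## 4. Learning with narrower cones

The angular energy $\max(0,\Xi(x,y)-\psi_h(x))$ of Ganea et al. applies unchanged to any profile. A simple extension of their model divides the nodes into $k$ radial bands and learns one constant per band, subject to $K_1\ge\dots\ge K_k$. Transitivity is preserved. By Lemma 4 and Theorem 6, some hierarchies representable with $k$ bands in dimension three cannot be represented with $k-1$ bands in any dimension.

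A learned model rarely fits its data exactly, so we also show that the separation survives a small fraction of errors.

**Theorem 8.** *Let $h$ and $\Sigma$ be as in Theorem 6, with $k\ge2$. Draw $N$ independent points from a fixed distribution on $\Sigma$ with positive density, and order them by $\preceq_h$. There is $c>0$, depending only on $h$ and the distribution, such that the following holds with probability tending to one. Every product of fewer than $k$ closed-form models, of any dimensions, misclassifies at least $cN^2$ ordered pairs.*

*Proof.* By Theorem 6 and Lemma 2, there are disjoint nonempty open sets $O_1,\dots,O_s\subset\Sigma$ such that any choice of one point from each induces an order of factor number $k$. For some $\beta>0$, with probability tending to one, each $O_i$ contains at least $M=\lceil\beta N\rceil$ sample points. Keep $M$ points from each.

Each of the $M^s$ transversals contains a misclassified pair, and a pair belongs to at most $M^{s-2}$ transversals. Hence there are at least $M^2$ errors. ∎

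## 5. Conclusion

In unrestricted dimension, the widest transitive cones represent only the finite orders that every profile represents. A slight narrowing can produce three-dimensional hierarchies beyond any fixed number of closed-form factors. In a fixed dimension $n\ge3$, it can raise the counting exponent from $n$ to $n+1$, which is optimal.

Theorem 6 is proved by compactness, so we obtain no numerical value for $\delta$ or for the constant in Theorem 8. Our results concern cone membership, and do not cover training dynamics or classification with a positive energy threshold. As future work, it would be useful to find small witnesses, to treat dimension two, and to decide which profiles represent only sphere orders.

## A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* A border ray of the cone at $x$ lies on a geodesic at some distance $a$ from the origin. The hyperbolic law of sines gives
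$$\sinh a=\sin\psi_K(x)\,\sinh d_{\mathbb D}(0,x)=2K.$$
Pass to the Klein model, which preserves directions from the origin and replaces $\|x\|$ by $\rho(x)$. The geodesic becomes a line at Euclidean distance $\tanh a=\kappa(K)$ from the origin.

A point of norm $\rho$ on this line makes the angle $\arccos(\kappa/\rho)$ with the foot of the perpendicular. So the ray reaches the norm $\rho(y)\ge\rho(x)$ at the angle $\alpha_K(x)-\alpha_K(y)$ from $x$. The cone is the region enclosed by these rays, which gives (2). For radii at most $\pi/2$, (2) is the condition for inclusion of caps. ∎

*Proof of Lemma 2.* Process the nodes in order of decreasing norm, moving each slightly outward along its radius. By (2), moving $y$ puts it in the interior of the cone of each of its ancestors. Its descendants have already been moved, so they lie in the interior of its cone, and they stay there if the move is small. Non-relations are open conditions and also persist. ∎

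## B. Proof of Theorem 3 and Corollary 3.1

*From caps to Minkowski space.* By Lemma 1, $P$ is the inclusion order of caps on $\mathbb S^{n-1}$. Subtracting a small constant from all radii preserves (2) and puts them in $(0,\pi/2)$.

Regard $\mathbb S^{n-1}$ as the equator of $\mathbb S^n$, and take the caps in $\mathbb S^n$ with the same centers and radii. They have the same inclusions and miss the north pole. Stereographic projection turns them into balls, so $P$ embeds in $\mathbb R^{1,n}$. If $P$ has a root, the original caps already miss the antipode of its center, so $P$ embeds in $\mathbb R^{1,n-1}$.

*From Minkowski space to any profile.* Let $x\mapsto(\tau_x,b_x)$ embed $P$ in $\mathbb R^{1,d}$. Multiplying all $\tau_x$ by a constant slightly above one preserves the order and removes all null pairs of distinct nodes.

Fix $x_*\in\mathbb D^{d+1}$ with $\|x_*\|>\epsilon$. Put $e=x_*/\|x_*\|$ and $\psi_*=\psi_h(x_*)\in(0,\pi/2)$, and identify $e^\perp$ with $\mathbb R^d$. Define
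$$f_\eta(x)=x_*+\eta\,(\tau_xe+\tan\psi_*\;b_x).$$
As $\eta\to0$, the half-apertures at these points tend to $\psi_*$. The Poincaré metric is conformal, so $\Xi(f_\eta(x),f_\eta(y))$ tends to the angle between $e$ and
$$(\tau_y-\tau_x)e+\tan\psi_*\,(b_y-b_x).$$
This angle is below $\psi_*$ if $\tau_y-\tau_x>\|b_y-b_x\|$, and above $\psi_*$ if the reverse strict inequality holds. Thus $f_\eta$ represents $P$ for small $\eta$.

The two steps together prove both statements. ∎

## C. Sphere Orders in the Cylinder Model

A *cylinder representation* of a finite order assigns to each node a number $t_x$ and a unit vector $p_x\in\mathbb R^n$. With $d_{xy}=\theta(p_x,p_y)$, we require for $x\ne y$ that
$$|t_y-t_x|\ne d_{xy},\qquad |t_y-t_x|+d_{xy}<2\pi,\qquad x<y\iff t_y-t_x>d_{xy}.$$

**Lemma 9.** *Every sphere order has a cylinder representation. If $\operatorname{fac}(P)\le m$, then $P$ is the intersection of $m$ sphere orders on its set of nodes.*

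*Proof.* Let $f$ be one factor of a product representing $P$, with constant $K$. Let $\ell(x)$ be the position of $x$ in a linear extension of $P$. Put
$$p_x=f(x)/\|f(x)\|,\qquad t_x=-(1+\eta)\alpha_K(f(x))+\eta'\ell(x),$$
choosing first $\eta>0$ and then $\eta'>0$ small. By (2), this is a cylinder representation of an order that agrees with the factor when $f(x)\ne f(y)$ and follows $\ell$ otherwise. These $m$ orders intersect to $P$.

The numbers $t_x$ span an interval shorter than $\pi/2$. So each of these orders is an inclusion order of caps with radii $\text{const}-t_x\in(0,\pi/2)$, and is a sphere order by Appendix B. The first claim follows from the case $m=1$ and Corollary 3.1. ∎

**The bilinear form.** For a real Hilbert space $H$, define on $\mathbb R^2\oplus H$ the form
$$B\big((a,p),(a',p')\big)=\langle p,p'\rangle-\langle a,a'\rangle .$$
Since $B$ is positive definite on $H$, a subspace on which $B(X,X)\le0$ has dimension at most two. The words *orthogonal* and *isotropic* will refer to $B$, and a subspace is isotropic if $B$ vanishes on it.

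To a node we associate the isotropic vector $X_x=((\cos t_x,\sin t_x),p_x)$, of norm $\sqrt2$. Then
$$B(X_x,X_y)=2\sin\frac{|t_y-t_x|+d_{xy}}2\,\sin\frac{|t_y-t_x|-d_{xy}}2 .\tag{3}$$
For distinct nodes, this is positive if they are comparable and negative otherwise.

The next normalization prevents representations from collapsing in the limit. It adapts the norm minimization of Kempf & Ness (1979) and the conformal barycenter of Douady & Earle (1986). Meyer (2026) also uses the latter, for the Lorentz group.

**Lemma 10.** *(Balancing) Let $\Gamma$ be a set of at least two nodes of a sphere order, and let $\eta>0$. There is a cylinder representation such that, for all $t\in\mathbb R$ and all unit vectors $p$,*
$$\Big|\frac1{|\Gamma|}\sum_{z\in\Gamma}\cos(t_z-t)\,\langle p_z,p\rangle\Big|\le\eta .$$

*Proof.* Start from any cylinder representation. Let $G$ be the identity component of the isometry group of $B$ on $\mathbb R^2\oplus\mathbb R^n$. Along a path in $G$ starting at the identity, each $gX_x$ is a positive multiple of a vector $((\cos t_x,\sin t_x),p_x)$, with $(t_x,p_x)$ varying continuously. Neither sine in (3) can vanish along the path. So every $g\in G$ yields a cylinder representation of the same order.

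Let $\Phi(g)$ be the average of $\log\|gX_z\|^2$ over $\Gamma$. For $z\ne z'$ we have
$$\|gX_z\|\,\|gX_{z'}\|\ge|B(X_z,X_{z'})|>0,$$
so $\Phi$ is bounded below. For a small $s>0$, choose $g$ with $\Phi(g)\le\inf\Phi+s^2$, and pass to the corresponding representation. Rescaling the vectors only changes $\Phi$ by a constant.

Put $a_z=\cos(t_z-t)$ and $b_z=\langle p_z,p\rangle$. Consider the hyperbolic rotation with parameter $\pm s$ in the plane spanned by $(\cos t,\sin t)$ and $p$. It multiplies $\|X_z\|^2$ by
$$1+\tfrac12(a_z^2+b_z^2)(\cosh2s-1)\pm a_zb_z\sinh2s .$$
Using $\log(1+x)\le x$, we find that the average $\mu$ of $a_zb_z$ satisfies
$$-s^2\le\cosh2s-1\pm\mu\sinh2s .$$
Hence $|\mu|\le(s^2+\cosh2s-1)/\sinh2s$, which tends to zero with $s$. ∎

## D. Proof of Theorem 5

We first take a limit of balanced representations. We then compute it on a small square in $U$, and use the square to recover it near $y_0$.

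**Coordinates.** Shrink $U$ and $A$ to balls around $x_0$ and $y_0$. Shrinking $U$ further, choose an open arc $\mathcal W$ of future null directions, containing that of $y_0-x_0$, such that every ray from $U$ with direction in $\mathcal W$ meets $A$.

Take two other directions in $\mathcal W$ as the positive $u$- and $v$-axes of affine coordinates $(u,v,q)$ in which, up to a positive constant,
$$Q=\Delta u\,\Delta v-(\Delta q)^2 .$$
Choose the origin and scale so that $x_0=(\frac12,\frac12,0)$ and $[0,1]^2\times[-1,1]\subset U$. Let $\Pi=(0,1)^2\times\{0\}$. The plane $q=0$ contains only two future null directions, so $q(y_0)\ne0$.

We write $x\ll y$ if $x\le y$ and $Q(x,y)>0$.

### Step 1: passing to the limit

Let $\Gamma_\nu$ be the set of lower-left corners of the $4^\nu$ dyadic cells of $\overline\Pi$. Fix an ultrafilter on the finite subsets $S\subset U\cup A$ that contains $\{S:x\in S\}$ for every $x$.

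Let $\nu(S)$ be the largest $\nu$ such that $S$ contains all corners of these cells. Along the ultrafilter, $\nu(S)$ is defined and tends to infinity. Represent $(S,\sqsubseteq)$ as in Lemma 10, with $\Gamma=\Gamma_{\nu(S)}$ and $\eta=1/\nu(S)$. Shift $t$ so that it vanishes at the origin, which gives $|t|<2\pi$.

Take the ultralimits of $t_x$ and $\langle p_x,p_y\rangle$. The limiting kernel is positive semidefinite, so it is the Gram kernel of unit vectors in a Hilbert space $H$. From now on, $t_x,p_x,d_{xy},X_x$ denote the limiting objects. They satisfy $|t_x-t_y|\le2\pi$ and the following two properties.

**(a)** If $x\sqsubseteq y$, then $t_y-t_x\ge d_{xy}$ and $B(X_x,X_y)\ge0$. Otherwise $t_y-t_x\le d_{xy}$.

**(b)** If $B(X_x,X_y)>0$, then $x,y$ are comparable. If $B(X_x,X_y)<0$, they are incomparable.

Let $\Omega\subset U$ be the Borel set of continuity points of $x\mapsto(t_x,p_x)$. For $a\le z\le b$ in $U$, property (a) gives
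$$d_{az}\le t_z-t_a\le t_b-t_a.\tag{4}$$
On a line with direction $(1,1,0)$, the function $t$ is monotone, so its restriction has only countably many discontinuities. By (4), every other point of the line in $U$ belongs to $\Omega$. By Fubini's theorem, $\Omega$ has full measure both in $U$ and in $\Pi$. We need two more properties.

**(c)** Consider a ray from $x\in\Omega$ with direction in $\mathcal W$, and a point $y\in A$ on it. The vectors $X_z$, where $z=y$ or $z$ is a point of the ray in $U$, are pairwise orthogonal.

Indeed, points $x'\gg x$ of $U$ satisfy $x'\not\le y$, so $t_y-t_{x'}\le d_{x'y}$. Letting $x'\to x$ and using $x\sqsubseteq y$, we get $t_y-t_x=d_{xy}$. For $x\le z\le z'\le y$ among the stated points,
$$d_{xy}\le d_{xz}+d_{zz'}+d_{z'y}\le(t_z-t_x)+(t_{z'}-t_z)+(t_y-t_{z'})=d_{xy}.$$
Thus $t_{z'}-t_z=d_{zz'}$, and (3) gives orthogonality.

**(d)** For each $w\in\Omega\cap\Pi$, the set of $z\in\Pi$ with $B(X_w,X_z)\ne0$ has positive area.

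To see this, put $F(z)=\cos(t_z-t_w)\langle p_z,p_w\rangle$, and let $F_S$ be the same function for the representation of $S$. Fix $\nu\le\nu(S)$. Inequality (4) also holds in that representation. So on a cell of level $\nu$ with least corner $a$ and greatest corner $b$, the function $F_S$ differs from $F_S(a)$ by at most twice the increment of $t$ from $a$ to $b$.

These increments telescope along fewer than $2^{\nu+1}$ diagonals, each contributing at most $2\pi$. Hence the averages of $F_S$ over $\Gamma_\nu$ and $\Gamma_{\nu(S)}$ differ by at most $8\pi2^{-\nu}$. By balancing, the average of $F$ over $\Gamma_\nu$ has absolute value at most $8\pi2^{-\nu}$. Since $F$ is bounded and continuous almost everywhere, it is Riemann integrable and $\int_\Pi F=0$.

If (d) failed, then $F(z)=\cos^2(t_z-t_w)$ almost everywhere. Continuity of $t$ at $w$ would make the integral positive, a contradiction.

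### Step 2: a product structure on the square

Call $v\in(0,1)$ *good* if almost every point of the segment $\{(u,v,q):0<u<1\}$ lies in $\Omega$, both for $q=0$ and for almost every $q\in(-1,1)$. Define good values of $u$ symmetrically. Almost all values are good.

By (c), on each such segment with almost every point in $\Omega$, the vectors $X_z$ span an isotropic subspace. Its dimension is at most two. We call the segments in $\Pi$ with fixed $v$ *rows*, and those with fixed $u$ *columns*.

By (d) and Fubini's theorem, choose $x,y\in\Pi$ with good coordinates such that
$$B(X_x,X_y)\ne0,\qquad w:=(u_y,v_x,0)\in\Omega.$$
The vector $X_w$ is orthogonal to both $X_x$ and $X_y$, so it is proportional to neither. Thus $X_x,X_w$ span the row of $w$, and $X_y,X_w$ span its column.

By (d) again, choose $z\in\Omega\cap\Pi$ with good coordinates and $B(X_w,X_z)\ne0$, such that $x'=(u_z,v_w,0)$ and $y'=(u_w,v_z,0)$ lie in $\Omega$. Write
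$$X_{x'}=aX_x+bX_w,\qquad X_{y'}=a'X_y+b'X_w.$$
Both vectors are nonzero and orthogonal to $X_z$, so $a,a'\ne0$. Therefore
$$B(X_{x'},X_{y'})=aa'B(X_x,X_y)\ne0.$$

We have found a rectangle $w,x',z,y'$ with corners in $\Omega$, such that $B$ vanishes on its sides and on neither diagonal. Let its coordinates be $u_1<u_2$ and $v_1<v_2$, all of which are good. The four corner vectors span a nondegenerate space $W$ of signature $(2,2)$.

As $W$ contains a negative definite plane, $B$ is positive definite on $W^\perp$. In particular, every $X_z$, for $z\in U\cup A$, has a nonzero component in $W$.

Identify $W$ with $\mathbb R^2\otimes\mathbb R^2$ so that
$$B(a\otimes b,a'\otimes b')=\det(a,a')\det(b,b').$$
The isotropic planes form two families, $a\otimes\mathbb R^2$ and $\mathbb R^2\otimes b$. Two planes meet in exactly a line if and only if they belong to different families.

The rows $v_1,v_2$ span complementary planes $V_1,V_2$, which we may take in the second family. A good column contains a nonzero vector of each, so it spans a plane of the first family. Likewise, using the columns $u_1,u_2$, every good row spans a plane of the second family. So there are functions $\varphi,\chi$ with values in $\mathbb{RP}^1$ such that, for good $u,v$,
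$$X_{(u,v,0)}\in\varphi(u)\otimes\chi(v).\tag{5}$$
Moreover, $\varphi(u_1)\ne\varphi(u_2)$ and $\chi(v_1)\ne\chi(v_2)$.

### Step 3: regularity of the two functions

We now use the third dimension. For $i=1,2$, let $V_i(q)$ be the span of the vectors $X_{(u,v_i,q)}$ with $0<u<1$. For almost every $q$, both spaces are isotropic. The four corners lie in $\Omega$. So for small such $q$, each $V_i(q)$ is a plane, and its basis $X_{(u_1,v_i,q)},X_{(u_2,v_i,q)}$ tends to that of $V_i$ as $q\to0$.

The pairing of $V_1$ with $V_2$ by $B$ is nondegenerate. Taking orthogonal lines therefore defines projective isomorphisms
$$\mathbb PV_1\to\mathbb PV_2(q)\to\mathbb PV_1(q)\to\mathbb PV_2\to\mathbb PV_1 .$$
For $q>0$, put $s=2q^2/(v_2-v_1)$ and call the composition $M_s\in PGL_2(\mathbb R)$. It tends to the identity as $s\to0$.

Consider the five points
$$(u,v_1,0),\quad(u+\tfrac s2,v_2,q),\quad(u+\tfrac s2,v_1,q),\quad(u+s,v_2,0),\quad(u+s,v_1,0).$$
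Consecutive points are null separated. The direction from the earlier to the later one is close to the $v$-axis, so it lies in $\mathcal W$. For almost every $u$, the three points with $v=v_1$ lie in $\Omega$. By (c),
$$\varphi(u+s)=M_s\varphi(u)\tag{6}$$
for almost every small $s>0$ and almost every $u\in(0,1-s)$.

The function $\varphi$ is continuous on the full-measure set of good $u$ with $(u,v_1,0)\in\Omega$. Equation (6) applies to a dense set of close pairs in this set, and $M_s\to\mathrm{Id}$. So $\varphi$ is uniformly continuous there. Replace it by its continuous extension to $(0,1)$. It remains nonconstant, (5) holds almost everywhere, and for almost every small $s$, (6) holds for all $u$.

Choose three arguments at which $\varphi$ has distinct values. Imposing (6) at these arguments defines $M_s$ continuously for all small $s\ge0$. By continuity, (6) then holds for all these $s$, and it gives $M_{s+s'}=M_sM_{s'}$. Hence $M_s=\exp(sT)$ for some $T\in\mathfrak{sl}_2(\mathbb R)$.

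Thus $\varphi$ is a nonconstant orbit of a one-parameter group. It is analytic, and its derivative never vanishes. Recall that the Schwarzian derivative
$$\mathcal Sf=f'''/f'-\tfrac32(f''/f')^2$$
vanishes exactly for projective maps and satisfies $\mathcal S(f\circ g)=(\mathcal Sf\circ g)\,g'^2+\mathcal Sg$. So (6) shows that $\mathcal S\varphi$ is constant. Exchanging $u$ and $v$ gives the same conclusions for $\chi$.

### Step 4: the whole square lies in $\Omega$

Lift $\varphi,\chi$ to smooth maps into $\mathbb R^2\setminus\{0\}$, and let $Z(u,v)$ be the tensor product of the lifts. On a set $\Pi^*\subset\Pi$ of full measure, $X_x=c_xZ(x)$ with $c_x\ne0$.

Both functions are immersions. So near any point of $\Pi$, the number $B(Z(x),Z(x'))$ has a fixed nonzero sign for $x\ll x'$. Two nearby points of $\Pi^*$ have a common nearby $\ll$-successor in $\Pi^*$. By (a), their coefficients $c_x$ have the same sign. Since $\Pi$ is connected, we may take $c_x>0$ throughout. So on $\Pi^*$, the map $X$ agrees with the continuous map $\sqrt2\,Z/\|Z\|$.

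Let $x\in\Pi$, and let $a\ll x\ll b$ tend to $x$ within $\Pi^*$. Then $t_b-t_a\in[0,2\pi]$ tends to zero modulo $2\pi$. Fix $b',b''\in\Pi^*$ with $x\ll b'\ll b''$ and $X_{b'}\ne X_{b''}$. By (a), $t_{b''}>t_{b'}$. Eventually $b\le b'$, so
$$t_b-t_a\le2\pi-(t_{b''}-t_{b'}).$$
Therefore $t_b-t_a\to0$, and (4) gives $x\in\Omega$. In particular, $X$ is a positive multiple of $Z$ on all of $\Pi$.

### Step 5: the two functions are projective

Write $y_0=(u_0,v_0,q_0)$. Near $x_0$, the points of $\Pi$ that are null to $y_0$ form the graph of
$$\mu(u)=v_0-\frac{q_0^2}{u_0-u}.$$
By (c) and Step 4, the nonzero bilinear form $(a,b)\mapsto B(X_{y_0},a\otimes b)$ vanishes on $\varphi(u)\times\chi(\mu(u))$ for all $u$ in an interval.

This form cannot have rank one, since $\varphi$ and $\chi\circ\mu$ are locally injective. Hence $\chi\circ\mu=M\circ\varphi$ for a projective map $M$. As $\mu$ is also projective,
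$$\mathcal S\chi\cdot\mu'(u)^2=\mathcal S\varphi .$$
Both Schwarzians are constants, whereas $\mu'^2$ is not, because $q_0\ne0$. So both vanish, and $\varphi,\chi$ are projective.

We may therefore take the lifts to be affine in $u$ and $v$, and $Z$ is then defined on all of $\mathbb R^2$. Choose its sign so that $X$ is still a positive multiple of $Z$ on $\Pi$. The value $B(Z(u,v),Z(u',v'))$ is a nonzero constant times $(u-u')(v-v')$. The constant is positive by (a), and we scale it to one.

Differentiating this identity shows that the constant vector $E=\partial_u\partial_vZ$ satisfies
$$B(E,Z(u,v))=1,\qquad B(E,E)=0.$$

### Step 6: points off the square

Call $z=(u,v,q)\in U\cup A$ *visible* if $q\ne0$ and $z$ lies on a ray from some $x\in\Pi$ with direction in $\mathcal W$. For such $z$, consider
$$(u',v')\longmapsto B(X_z,Z(u',v')).$$
This is a nonzero linear combination of $1,u',v',u'v'$. By (c), it vanishes on an arc of the hyperbola $(u-u')(v-v')=q^2$. No nonzero affine function vanishes on such an arc, so it equals
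$$c_z\big((u-u')(v-v')-q^2\big)$$
for some $c_z\ne0$. Applying (a) to a point $x'\ll x$ of $\Pi$ shows that $c_z>0$.

The component of $X_z$ in $W$ is therefore $c_z(Z(u,v)-q^2E)$. Since $X_z$ is isotropic,
$$X_z=c_z\big(Z(u,v)-q^2E+\sqrt2\,q\,e_z\big),\qquad e_z\in W^\perp,\quad B(e_z,e_z)=1 .$$
For two visible points, expanding gives
$$B(X_z,X_{z'})=c_zc_{z'}\big(Q(z,z')-qq'\,B(e_z-e_{z'},e_z-e_{z'})\big).\tag{7}$$

It remains to show that $e_y$ is constant near $y_0$. Choose $x_1\in U$ strictly between $x_0$ and $y_0$ on their null segment. Suppose that $x$ is close to $x_1$, that $y$ is close to $y_0$, and that they are null separated. Their line, extended into the past, meets $\Pi$ near $x_0$ and has direction in $\mathcal W$. So both points are visible, and $X_x,X_y$ are orthogonal by (c). Since $B$ is positive definite on $W^\perp$, equation (7) gives $e_x=e_y$.

Choose $x_2$ close to $x_1$ and null to $y_0$, in a different direction from $y_0$. For $y$ near $y_0$ and $i=1,2$, let $f_i(y)$ be the small number such that $x_i+f_i(y)(1,1,0)$ is null to $y$. These functions are smooth by the implicit function theorem. Their differentials at $y_0$ are nonzero multiples of the Lorentzian duals of $y_0-x_i$, so they are independent.

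Complete $f_1,f_2$ to local coordinates, and let $A'$ be a small coordinate box around $y_0$. By the identity $e_x=e_y$ for null pairs, $e_y$ is determined by $f_1(y)$ alone, and also by $f_2(y)$ alone. Hence it is constant on $A'$.

For $y,y'\in A'$, equation (7) now reads $B(X_y,X_{y'})=c_yc_{y'}Q(y,y')$, with positive coefficients. Property (b) completes the proof. ∎

## E. Proof of Theorem 6 and Corollary 6.1

Lemma 4 gives $\operatorname{fac}(P)\le k$ for every finite $P\subset\Sigma$. It suffices to find one finite subset with factor number at least $k$. Indeed, Lemma 2 makes it strict within the open set $\Sigma$. Every sufficiently dense subset of $\Sigma$ then contains an isomorphic copy.

We may assume $k\ge2$. Number the plateaus outward, so that their values are $K_1>\dots>K_k$. Suppose that every finite subset of $\Sigma$ has factor number at most $k-1$.

**Limit orders.** By Lemma 9, on every finite $S\subset\Sigma$ the order $\preceq_h$ is an intersection of sphere orders $\sqsubseteq_{1,S},\dots,\sqsubseteq_{k-1,S}$. Take an ultrafilter on the finite subsets of $\Sigma$ as in Appendix D. Declare $x\sqsubseteq_i y$ if $\{S:x\sqsubseteq_{i,S}y\}$ belongs to it.

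On any finite set, these relations simultaneously agree with the restrictions of the $\sqsubseteq_{i,S}$ for some $S$. So they are orders on $\Sigma$, their intersection is $\preceq_h$, and their finite suborders are sphere orders.

**Assigning a factor to each plateau.** Let $A_0=\{y:\|y\|\in I_k\}$. We construct nonempty open sets $A_0\supset A_1\supset\dots\supset A_k$ and indices $i_1,\dots,i_k$ with the following property.

> $(*_j)$ Points $y,y'\in A_j$ are $\sqsubseteq_{i_j}$-comparable if $\theta(y,y')<|\alpha_{K_j}(y)-\alpha_{K_j}(y')|$, and incomparable if the reverse strict inequality holds.

Suppose $A_{j-1}$ is given, and put
$$g(x,y)=\alpha_{K_j}(x)-\alpha_{K_j}(y)-\theta(x,y).$$
Choose $\bar y\in A_{j-1}$. Choose $\bar x$ with $\|\bar x\|\in I_j$ and $\|\bar x\|<\|\bar y\|$, in a direction for which $g(\bar x,\bar y)=0$. Take small disjoint open neighborhoods $U$ of $\bar x$ and $A\subset A_{j-1}$ of $\bar y$, with all norms in $U$ belonging to $I_j$. On $U\times A$, the relation $x\preceq_h y$ is equivalent to $g(x,y)\ge0$.

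If the neighborhoods are small, the $K_j$-caps of their points miss the antipode of $\bar x/\|\bar x\|$. Stereographic projection then gives a homeomorphism from $U\cup A$ onto an open subset of $\mathbb R^{1,2}$ that carries $\preceq_{K_j}$ to $\le$. Strict inequality in (2) corresponds to timelike separation.

Inside $U\times A$, let
$$C=\{g=0\},\qquad D_i=\{(x,y):x\not\sqsubseteq_i y\}.$$
The union of the $D_i$ is $\{g<0\}$, whose closure contains $C$. So the finitely many relatively closed sets $C\cap\overline{D_i}$ cover $C$, and one of them has nonempty interior in $C$. Let $i=i_j$ be its index, and let $(x_0,y_0)$ lie in that interior.

We claim that $\sqsubseteq_i$ agrees with $\preceq_h$ on all pairs $(x,y)$ close to $(x_0,y_0)$. Only pairs with $g(x,y)<0$ need checking. Move $x$ inward and $y$ outward along their radii, at equal speed. The function $g$ is continuous and strictly increases along this motion. So it reaches zero at a pair $(x^-,y^+)$ that is still close to $(x_0,y_0)$.

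This pair is therefore a limit of pairs $(x',y')\in D_i$. The radial relations $x^-\preceq_h x$ and $y\preceq_h y^+$ are strict, so eventually $x'\preceq_h x$ and $y\preceq_h y'$. If $x\sqsubseteq_i y$, transitivity would give $x'\sqsubseteq_i y'$, contradicting $(x',y')\in D_i$. This proves the claim.

After shrinking $U$ and $A$ around $x_0$ and $y_0$, the claim is hypothesis 2 of Theorem 5. Hypothesis 1 holds because $\sqsubseteq_i$ contains $\preceq_h$, which equals $\preceq_{K_j}$ on $U$. The theorem supplies an open set $A_j$ satisfying $(*_j)$.

**The factors are distinct.** Let $j<l$. For $\rho<\rho'$, the quantity $\arcsin(\kappa/\rho)-\arcsin(\kappa/\rho')$ strictly increases with $\kappa\in(0,\rho)$, because its derivative is
$$(\rho^2-\kappa^2)^{-1/2}-(\rho'^2-\kappa^2)^{-1/2}>0.\tag{8}$$
It also tends to zero as $\rho'\to\rho$. So the open set $A_k$ contains points $y,y'$ with
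$$0<\alpha_{K_l}(y)-\alpha_{K_l}(y')<\theta(y,y')<\alpha_{K_j}(y)-\alpha_{K_j}(y').$$
They are comparable in $\sqsubseteq_{i_j}$ and incomparable in $\sqsubseteq_{i_l}$. Thus $i_1,\dots,i_k$ are distinct, although there are only $k-1$ factors. This contradiction proves Theorem 6. ∎

*Proof of Corollary 6.1.* For the first claim, take a smooth non-increasing function with values in $[(1-\eta)K,K]$ and with infinitely many plateaus of distinct values, accumulating only at $1$.

For the second, let $\mathcal O_k$ be the set of profiles that represent in $\mathbb D^3$ an order of factor number at least $k$. It is open by Lemma 2. To show that it is dense, take a profile $h$ and $0<\lambda<1$, and choose $\epsilon<a<b<1$ with $h(b)>\lambda h(a)$.

Keep $h$ on $[\epsilon,a]$ and use $\lambda h$ on $[b,1)$. Join these pieces by a continuous non-increasing function with $k$ plateaus of distinct values. The new profile lies in $\mathcal O_k$ by Theorem 6, and its ratio to $h$ lies in $[\lambda^2,\lambda^{-1}]$. Letting $\lambda\to1$ proves density. So membership in $\bigcap_k\mathcal O_k$ is generic. ∎

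## F. Proof of Theorem 7

**Upper bounds.** We follow the method of Alon & Scheinerman (1988). It uses the following bound (Warren, 1968; Pollack & Roy, 1993). For $m\ge\ell$, any $m$ real polynomials of degree at most $D$ in $\ell$ variables have at most $(CDm/\ell)^\ell$ sign patterns in $\{-,0,+\}^m$, where $C$ is absolute.

Write the right side of (1) as $F/\sqrt G$ for polynomials $F,G$, and put $\gamma_x=\cos^2\psi_h(x)$. For distinct nodes, $x\preceq_h y$ is equivalent to
$$F\ge0\quad\text{and}\quad F^2-\gamma_xG\ge0.$$
So the order is determined by the signs of $2N(N-1)$ polynomials of bounded degree in the $(n+1)N$ variables $(x,\gamma_x)$. This proves part 2.

For a constant profile, $\gamma_x\|x\|^2=\|x\|^2-K^2(1-\|x\|^2)^2$, and $\|x\|^2$ divides $G$. Thus $nN+1$ variables suffice, which gives the upper bound in part 1.

**Independent tests.** For the lower bounds, we use $o(N)$ test points to read off the parameters of all other nodes. This scheme is standard for algebraically defined graphs; see Sauermann (2021). The additional task here is to make the apertures come from a non-increasing profile.

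Fix a profile $h$ and a point $x_*$ with $\|x_*\|>\epsilon$. Describe a cone by $\xi=(\rho,\kappa,\omega)$, where $\omega\in\mathbb S^{n-1}$ is the direction of its apex. Let $\xi_*=(\rho_*,\kappa_*,\omega_*)$ describe the cone at $x_*$, so that $\kappa_*<\rho_*$. A point $y$ of larger norm than the apex lies in the cone $\xi$ exactly when
$$g(\xi,y):=\arcsin(\kappa/\rho)-\arcsin(\kappa/\rho(y))-\theta(\omega,y)\ge0.$$

For $y\ne x_*$ on the border of the cone $\xi_*$, the differential of $g(\cdot,y)$ at $\xi_*$ is
$$L=-a\,d\rho+w\,d\kappa+\langle e,d\omega\rangle .$$
Here $a>0$ does not depend on $y$. The vector $e$ is the unit tangent at $\omega_*$ pointing toward $y/\|y\|$, and $w$ is the quantity (8). By varying the direction and the norm of $y$, we obtain every unit tangent $e$ together with every $w$ in some interval $(0,w_{\max})$.

Fix a unit tangent $e_0$ and $\bar w\in(0,w_{\max})$, and consider the tangent vector
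$$V=(1,\,-1,\,(a+\bar w)e_0).$$
Along $V$ the norm increases and $\kappa$ decreases, as a profile requires.

Since $n\ge3$, there are $n$ affinely independent unit tangents $e_1,\dots,e_n$ arbitrarily close to $e_0$. Put
$$w_0=\bar w/2,\qquad w_i=(a+\bar w)\langle e_i,e_0\rangle-a\in(0,w_{\max})\quad(1\le i\le n).$$
Let $y_i$ and $L_i$ be the border point and the differential corresponding to $(e_i,w_i)$. Then
$$L_0(V)>0,\qquad L_1(V)=\dots=L_n(V)=0.$$
By affine independence, $L_1,\dots,L_n$ are linearly independent, even on the subspace $d\kappa=0$. So $L_0,\dots,L_n$ form a basis of the cotangent space.

**Encoding.** Let $N$ be large, $M=\lfloor N/\log N\rfloor$ and $N'=N-(n+1)M$. A *code* is any choice of numbers $c_i(j)\in\{1,\dots,M\}$ for $0\le i\le n$ and $1\le j\le N'$.

Put $s_0=1$ and $s_1=\dots=s_n=\sigma>0$. Define tangent vectors $\zeta_j$ by
$$L_0(\zeta_j)=c_0(j)+\frac j{4N},\qquad L_i(\zeta_j)=\sigma c_i(j)\quad(1\le i\le n).$$
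As $\sigma\to0$, they tend to distinct positive multiples of $V$. Fix $\sigma$ so small that their $\rho$-components are positive and distinct, while their $\kappa$-components are negative and strictly ordered in the opposite way.

For small $\eta>0$, give node $j$ the cone $\xi_j=\xi_*+\eta\zeta_j$, using a local chart for $\omega$. For $1\le l\le M$, obtain the test point $y_{i,l}$ by rotating $y_i$ away from $\omega_*$ through the angle $\eta s_i(l-\frac12)$. This gives $N$ distinct points. As $\eta\to0$,
$$\eta^{-1}g(\xi_j,y_{i,l})\longrightarrow L_i(\zeta_j)-s_i(l-\tfrac12).$$
So for small $\eta$,
$$g(\xi_j,y_{i,l})>0\ \text{ if } l\le c_i(j),\qquad g(\xi_j,y_{i,l})<0\ \text{ if } l>c_i(j).\tag{9}$$
The code can be recovered from these incidences.

**One profile for all codes.** The cones $\xi_j$ prescribe profile values at norms slightly above $\|x_*\|$. These values lie below $h(\|x_*\|)$ and decrease with the norm. Define $h_\eta$ to equal $h$ up to $\|x_*\|$, then to interpolate linearly through the prescribed values, and then to continue as a constant multiple of $h$. This is a profile, and $h_\eta\to h$ in our metric as $\eta\to0$.

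For a given code, consider the set of profiles for which some $N$ distinct points have the strict incidences (9). This set is open. Since $h$ was arbitrary, it is also dense. There are countably many codes over all $N$, so a generic profile realizes all of them.

Distinct codes give distinct labelled orders. A generic profile therefore represents at least
$$M^{(n+1)N'}=N^{(n+1-o(1))N}$$
orders. Together with part 2, this proves part 3.

Finally, let $h$ be constant. Use only $L_1,\dots,L_n$ on the subspace $d\kappa=0$, with $\sigma=1$, $N'=N-nM$ and $L_i(\zeta_j)=c_i(j)+j/(4N)$. The same construction needs no change of profile and gives
$$M^{nN'}=N^{(n-o(1))N}$$
orders. This completes part 1. ∎
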